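# How much noise can correlations cancel? A scaling law for generic populations of binary threshold neurons

Claude

*Autonomous unpublished manuscript*

## Abstract

If the noise covariance of a neural population may be any positive semidefinite matrix with the right diagonal, then well-chosen correlations typically remove all noise from a linear readout. Spikes, however, cannot realize every such matrix.

We ask how much noise can be canceled in a population of $N$ binary threshold neurons that encodes a stimulus of fixed dimension $K$. The tuning curves are held fixed, and the input noise may have any joint distribution that does not depend on the stimulus. We assume that the tuning curves are smooth, bounded away from 0 and 1, and generic, meaning that each has an independent Gaussian random-field component. The following statements then hold with probability tending to one.

(1) With Gaussian input noise, whatever its correlation matrix, a linear readout has mean squared error at least of order $1/N$. This is the rate for independent cells.

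(2) Over all noise distributions, the least error of a linear readout is $N^{-1-1/K}$, up to powers of $\log N$. More generally, if noise is shared only within assemblies of at most $m$ cells, the least error is $N^{-1}m^{-1/K}$, up to the same factors.

(3) With a nonlinear readout, the least error is of order $N^{-2}$, and the largest Shannon information is, to leading order, twice that of independent cells. Both are attained by noise that is exactly independent on every set of at most $cN/\log N$ cells.

## Author Summary

Neurons respond unreliably, but their fluctuations can offset each other when the responses are added up. Theories based on covariance matrices suggest that this offsetting can be perfect. We study a standard model in which each cell either spikes or stays silent, and in which the noise source knows nothing about the stimulus. For generically diverse tuning curves, we find how well any form of shared noise can do. The gain grows with the number of cells that fluctuate together, but it grows more slowly when more stimulus features are encoded. A reader that is not limited to adding up spikes can gain more, from correlations that no recording of a vanishing, polynomially small fraction of the cells would reveal.

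## Introduction

Correlated trial-to-trial variability can help or harm a population code [2–4]. In heterogeneously tuned populations the possible benefits are large [5–7]. A basic problem is therefore to find the best coding that correlations allow when the response statistics of each single cell are given.

Hu, Zylberberg and Shea-Brown [1] studied this problem at the level of covariances. They fixed the tuning curves and noise variances, and optimized over the *spectrahedron* of all positive semidefinite covariance matrices with that diagonal. For scalar stimuli they showed that large populations typically admit *noise-canceling* correlations, under which a linear readout performs as if there were no noise. They left open which covariances a mechanistic model can produce. They also asked for a comparably general theory of higher-order correlations and nonlinear decoders.

We address these questions for binary threshold neurons, optimizing over the entire joint distribution of the input noise. This distribution is required to be independent of the stimulus, so that the noise cannot serve as a second copy of the signal.

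First, we show that Gaussian input noise, the usual model for correlated spiking [8, 9], never improves the $1/N$ scaling of a linear readout when firing probabilities are bounded away from 0 and 1.

Our main result is that non-Gaussian noise does improve the scaling, by an amount that we determine. For generic smooth tuning curves, the best noise shared within assemblies of $m$ cells divides the error by $m^{1/K}$, up to logarithmic factors. The overall optimum is thus $N^{-1-1/K}$, which is polynomially worse than the spectrahedron predicts. The lower bound covers every joint distribution of the noise and every choice of readout weights.

Finally, for the same populations, we find the limit for arbitrary decoders and show that correlations of very high order suffice to reach it.

## Results

We describe the model, treat Gaussian inputs (Theorem 1), and then bound noise cancellation from both sides (Theorems 2 and 3). These bounds give the scaling law (Theorem 4). Nonlinear decoders come last (Theorem 5). All proofs are in the Methods.

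### Problem setup

The stimulus $s$ is uniform on $\Omega=[0,1]^K$. Cell $i$ has a tuning curve $\mu_i:\Omega\to[0,1]$ and responds with

$$x_i=\mathbf 1\{\mu_i(s)>u_i\}. \tag{1}$$

Each threshold $u_i$ is uniform on $[0,1]$, and the vector $u=(u_1,\dots,u_N)$ is independent of $s$. A *noise law* is any joint distribution of $u$ with these marginals. Under every noise law, cell $i$ fires with probability $\mu_i(s)$.

After a change of variables, Eq. (1) describes any cell that fires when its stimulus drive plus a continuously distributed input noise exceeds a threshold. The correlations between *spikes* in this model generally do vary with the stimulus.

As in [1], let $C^\mu=\mathrm{cov}(\mu(s))$ and $C^n=\mathbf E\,\mathrm{cov}(x\mid s)$. A linear readout $\hat s=A^Tx+b$, with $A$ an $N\times K$ matrix, has error

$$\mathbf E|\hat s-s|^2=\mathbf E|A^T\mu(s)+b-s|^2+\mathrm{tr}(A^TC^nA). \tag{2}$$

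A noise law has *assemblies of size $m$* if the cells can be partitioned into groups of at most $m$ whose threshold vectors are independent. Dependence within a group is unrestricted. We include mixtures of such laws, so the partition may change from trial to trial.

Let $\mathcal E_m$ be the infimum of Eq. (2) over these laws and over all $A$ and $b$. Thus $\mathcal E_1$ is the error of the optimal linear estimator for independent cells, and $\mathcal E_N$ is the optimum over all noise laws.

Fix $0<\epsilon<1/2$, $R\ge1$ and an integer $r$ with $2r\ge K+2$. We use four conditions on a tuning curve $\mu$.

- **(T1)** $\epsilon\le\mu\le1-\epsilon$.
- **(T2)** $\mu$ is $C^r$, and its partial derivatives of orders $0,\dots,r$ are bounded by $R$.
- **(T3)** $\max\mu-\min\mu\ge\epsilon$.
- **(T4)** Every set $\{\mu>u\}$ has perimeter at most $R$ in the interior of $\Omega$.

A *generic population* is drawn as follows. Let $\mu^0$ be any random $C^r$ function, such as a bump with random center and width. Let $\xi$ be an independent centered stationary Gaussian field on $\mathbb R^K$ with $C^r$ paths. We require its spectral density to be at least $c(1+|\omega|)^{-2\nu}$ for some $c>0$ and some integer $\nu$. Any sufficiently smooth Matérn field qualifies, however small its amplitude.

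Write $\mathcal Q$ for the law of $\mu^0+\xi$, and assume that it gives probability $p_0>0$ to (T1)–(T4). The $N$ tuning curves are independent samples from $\mathcal P$, the law $\mathcal Q$ conditioned on (T1)–(T4).

"With high probability" refers to this sampling as $N\to\infty$. Positive constants $c,C$ may depend on $K,\epsilon,R,r$ and $\mathcal Q$, but never on $N$ or $m$.

### Gaussian inputs cannot cancel spiking noise

In the dichotomized Gaussian model, $u_i=\Phi(z_i)$, where the $z_i$ are jointly Gaussian standard normals and $\Phi$ is their distribution function. The input noise is then specified by its pairwise correlations.

**Theorem 1.** *Suppose the tuning curves satisfy (T1), and put $\gamma=2\epsilon/(1-2\epsilon)$. For Gaussian input noise with any correlation matrix, even one that depends on $s$,*

$$C^n\succeq\frac{\gamma}{N}\,C^\mu .$$

*Consequently every linear readout has error at least $\frac K{12}\cdot\frac{\gamma}{N+\gamma}$.*

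Every direction that carries signal therefore also carries noise. In particular, the noise-canceling condition $C^nA=0$ of [1] cannot hold in this model for an informative readout.

### Non-Gaussian inputs cancel most of the noise

**Theorem 2.** *Suppose the tuning curves satisfy (T4), and let $A$ have rows of length at most $\bar a$. For every $1\le m\le N$ there is a noise law with assemblies of size $m$ such that*

$$\mathrm{tr}(A^TC^nA)\le C\,\bar a^2\,\frac Nm\sum_{n=1}^m n^{-1/K}.$$

The right side is of order $N\bar a^2m^{-1/K}$ when $K\ge2$, with an extra factor $\log 2m$ when $K=1$. The cells need not resemble each other, and they may be assigned to assemblies in any order.

The exponent has a geometric explanation. Freeze the thresholds and view a cell's response as a function of the stimulus. This function jumps across a surface, which puts power of order $\delta$ at spatial scales finer than $\delta$. There are about $\delta^{-K}$ independent patterns at coarser scales, and $m$ cells have enough freedom to cancel about $m$ patterns. The power left over per cell is therefore $\delta=m^{-1/K}$.

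### No noise law does substantially better

This counting argument does not give a lower bound. The thresholds are real numbers, and they might be arranged so that the jumps of different cells offset each other. The readout might also use large weights of opposite signs. The next theorem rules out any polynomial gain from such arrangements.

**Theorem 3.** *Let $K\ge2$. With high probability, a generic population has the following property. For every $1\le m\le N$, every noise law with assemblies of size $m$, and every $a\in\mathbb R^N$,*

$$a^TC^na\ \ge\ \frac{\|a\|_1^2}{N\,m^{1/K}(\log N)^{C}}.$$

The noise law and the weights may be chosen with full knowledge of the tuning curves. Combining the two bounds gives our main result.

**Theorem 4.** *With high probability, a generic population satisfies, for all $1\le m\le N$,*

$$\frac1{N\,m^{1/K}(\log N)^C}\le\mathcal E_m\le\frac{C}{N\,m^{1/K}}\qquad(K\ge2),$$

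$$\frac c{Nm}\le\mathcal E_m\le\frac{C\log 2m}{Nm}\qquad(K=1).$$

*If $C^n$ is instead allowed to range over the whole spectrahedron, the minimum of Eq. (2) is at most $CN^{-2r/K}$.*

Since $2r/K\ge1+2/K$, no noise law comes close to the optimum of the spectrahedron. A linear readout sees only the spike covariances, but the full distribution of the input noise decides which covariances can occur.

### Nonlinear decoders and higher-order correlations

Let $I(s;x)$ be the Shannon information, in nats.

**Theorem 5.** *(a) Under (T2), every noise law has $I(s;x)\le K\log N+C$, and every decoder has mean squared error at least $c/N^2$.*

*(b) With high probability, a generic population with independent noise has $I(s;x)=\frac K2\log N+O(1)$, and its least error is of order $1/N$.*

*(c) With high probability, a generic population admits a noise law under which any $\lfloor cN/\log N\rfloor$ thresholds are independent, some decoder has error at most $C/N^2$, and $I(s;x)\ge K\log N-C$.*

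In (c), the noise is generated mostly from a hidden variable. The decoder recovers this variable from the spikes and then knows every threshold to within $1/N$.

**Table 1. Least mean squared error for generic populations.**

| Input noise | Decoder | Order of the error |
|---|---|---|
| Independent | Linear or arbitrary | $N^{-1}$ |
| Best Gaussian | Linear | $N^{-1}$ |
| Best with assemblies of size $m$ | Linear | $N^{-1}m^{-1/K}$, up to logarithms |
| Best overall | Linear | $N^{-1-1/K}$, up to logarithms |
| Best overall | Arbitrary | $N^{-2}$ |

## Discussion

### Summary

For generic populations of binary threshold cells with stimulus-independent input noise, we found the following.

- Tuning the pairwise correlations of a Gaussian input can improve a linear readout by at most a constant factor.
- General dependence among $m$ cells can improve it by a factor $m^{1/K}$ and no more, up to logarithms.
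- With arbitrary decoders, correlations can double the leading term of the Shannon information, and cannot do more.

### Relationship to previous work

The closest work is [1], whose optimization problem we have restricted to covariances that the model (1) can realize. Other studies of beneficial correlations analyze particular covariance structures [5–7, 10]. Information-limiting correlations [11] concern the harm done by a given structure, whereas our bounds concern the best structure available. The benefits of triplet correlations have been studied within maximum entropy models [12, 13]. We know of no earlier scaling law for the optimum over all noise distributions with given tuning curves. Recurrent predictive coding networks can reach squared error $N^{-2}$ [14, 15], using feedback that Eq. (1) excludes.

Mathematically, the problem is a function-valued form of joint mixability [16]. The proof of Theorem 2 follows the rounding method of Beck and Fiala [17] and its randomized descendants [18, 19]. The same exponent occurs in the discrepancy of half-spaces [20, 21]. It also occurs in saturation theorems for shallow networks with prescribed, well-separated hidden parameters [22]. Theorem 3 needs a different argument, because the surfaces are curved and their thresholds are chosen freely after the tuning curves are known.

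The key inequality in Theorem 1 is due to Vybíral [23]. Theorem 5(c) uses Joffe's construction of variables with limited independence [24], together with a random coding argument.

### Limitations and extensions

Some diversity of tuning is necessary for Theorem 3. If there are $K$ equal pools of identical cells, each linear in one stimulus coordinate, then evenly spaced thresholds give error $O(N^{-2})$. Our proof does not cover families with finitely many parameters, such as exact von Mises curves.

Stimulus independence is necessary too. Applying Lemma 6 below separately at each $s$, in the space $\mathbb R^K$, makes the noise term in Eq. (2) $O(N^{-2})$. This requires a noise source that already knows the stimulus.

We have not determined the exact logarithmic factor in Theorem 4, or the dependence of the constants on $K$. We have treated only binary responses, and we do not propose a circuit that generates the optimal laws.

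### Experimental implications

Large gains are compatible with very weak pairwise correlations. If the assemblies in Theorem 2 are redrawn uniformly on every trial, its bound is unchanged, while every pairwise noise correlation has magnitude at most $(m-1)/(N-1)$.

Theorem 5(c) sharpens a caution in [1] about sparsely sampled data. Two populations can have identical response distributions on every set of at most $cN/\log N$ cells, at every stimulus, although their least decoding errors differ by a factor of order $N$.

## Methods

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of the Hilbert space at hand, usually $L^2$ over stimuli. Thus $a^TC^na=\mathbf E\|\sum_ia_i(x_i-\mu_i)\|^2$, where the expectation is over thresholds. The notation $\mathbf E[X;E]$ means $\mathbf E[X\mathbf 1_E]$. In statements about generic populations, $N$ is assumed large.

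### Proof of Theorem 1: Gaussian inputs

Fix $s$ and $a\in\mathbb R^N$, and let $\Sigma$ be the correlation matrix of $z$. Put

$$f_i(t)=a_i\big(\mathbf 1\{\Phi(t)<\mu_i(s)\}-\tfrac12\big),$$

and let $c_{ik}$ be its coefficients in the orthonormal Hermite basis. Mehler's formula gives

$$\mathrm{var}(a\cdot x\mid s)=\sum_{k\ge1}\sum_{i,j}c_{ik}c_{jk}(\Sigma_{ij})^k .$$

Each inner sum is nonnegative by the Schur product theorem. For even $k$, write $(\Sigma_{ij})^{k/2}=w_i\cdot w_j$ with unit vectors $w_i\in\mathbb R^N$. As in [23], comparing the Frobenius norm with the trace gives

$$\sum_{i,j}c_{ik}c_{jk}(\Sigma_{ij})^k=\Big\|\sum_ic_{ik}w_iw_i^T\Big\|_F^2\ge\frac1N\Big(\sum_ic_{ik}\Big)^2 .$$

Hence $\mathrm{var}(a\cdot x\mid s)\ge\mathrm{var}\,F(z_1)/N$, where $F$ is the even part of $\sum_if_i$.

By (T1), $F(t)=0$ when $|t|>\Phi^{-1}(1-\epsilon)$. Cauchy–Schwarz therefore gives $(\mathbf EF)^2\le(1-2\epsilon)\mathbf EF^2$, that is, $\mathrm{var}\,F\ge\gamma(\mathbf EF)^2$. Since $\mathbf EF=\sum_ia_i(\mu_i(s)-\frac12)$, averaging over $s$ yields $a^TC^na\ge\gamma\,a^TC^\mu a/N$.

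Let $y=(a^TC^\mu a)^{1/2}$. Each stimulus coordinate has variance $1/12$, so reading it out with weights $a$ incurs error at least $(12^{-1/2}-y)^2+\gamma y^2/N$. The minimum over $y$ is $\gamma/(12(N+\gamma))$. ∎

### Proof of Theorem 2: constructing the noise law

**Lemma 6.** *Let $y_{ij}$, for $i\le m$ and $j\le q$, be vectors in a Hilbert space, and let $\eta_1\ge\dots\ge\eta_m$. Suppose that for each $n\le m$ there is a subspace $W_n$ of dimension at most $n/2$ with $\mathrm{dist}(y_{ij},W_n)^2\le\eta_n$ for all $i,j$. Then there are random indices $J_1,\dots,J_m$, each uniform on $\{1,\dots,q\}$, such that*

$$\mathbf E\Big\|\sum_i(y_{iJ_i}-\mathbf Ey_{iJ_i})\Big\|^2\le4\sum_{n=1}^m\eta_n .$$

*Proof.* We run a martingale on probability vectors $p_1,\dots,p_m$, all initially uniform. Call $i$ undecided if $p_i$ is not a point mass.

Suppose $n\ge1$ indices are undecided. For each of them, choose distinct $j_i,j_i'$ in the support of $p_i$, and put $d_i=y_{ij_i}-y_{ij_i'}$. The vectors $z\in\mathbb R^n$ with $\sum z_id_i\perp W_n$ form a subspace of dimension at least $n/2$. On this subspace,

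$$\Big\|\sum z_id_i\Big\|^2=\Big\|\sum z_id_i^\perp\Big\|^2,$$

where $d_i^\perp$ is the component of $d_i$ orthogonal to $W_n$. The right side is a nonnegative quadratic form on $\mathbb R^n$ with trace at most $4n\eta_n$. So some unit vector $z$ satisfies $\|\sum z_id_i\|^2\le8\eta_n$.

In each undecided $p_i$, move mass $\theta z_i$ from $j_i'$ to $j_i$. The values of $\theta$ that keep all entries nonnegative form a compact interval with 0 in its interior. Choose one of its two endpoints at random, so that $\mathbf E\theta=0$. At least one more entry becomes zero. The process therefore ends after at most $mq$ steps, at point masses $J_i$. These are uniform by the martingale property.

In this step, the martingale $\sum_{i,j}p_{ij}y_{ij}$ gains variance at most $8\eta_n\mathbf E\theta^2$. Meanwhile $\sum_i(1-|p_i|^2)$, which lies in $[0,n]$, falls by $2\mathbf E\theta^2$ in expectation. Let $\Theta_n$ be the expected sum of $\theta^2$ over all steps with at most $n$ undecided indices. It follows that $\Theta_n\le n/2$. With $\eta_{m+1}=0$, the total variance is at most

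$$8\sum_n\eta_n(\Theta_n-\Theta_{n-1})=8\sum_n(\eta_n-\eta_{n+1})\Theta_n\le4\sum_n\eta_n .\qquad∎$$

To prove the theorem, split the cells into $\lceil N/m\rceil$ groups of size at most $m$, and split $[0,1]$ into $q=m$ equal bins. Let $\bar x_{ij}(s)$ be the average of $\mathbf 1\{\mu_i(s)>u\}$ over $u$ in bin $j$. Put $y_{ij}=A_i\bar x_{ij}\in L^2(\Omega;\mathbb R^K)$, where $A_i$ is the $i$-th row of $A$.

Let $\Pi$ average functions over the cubes of a grid of side $1/l$. For $S=\{\mu_i>u\}$, the $L^1$ Poincaré inequality and (T4) give

$$\|\mathbf 1_S-\Pi\mathbf 1_S\|^2\le\|\mathbf 1_S-\Pi\mathbf 1_S\|_{L^1}\le CR/l .$$

By convexity the same bound holds for $\bar x_{ij}$. Take $l=\lfloor(n/2K)^{1/K}\rfloor$, and let $W_n$ consist of the $\mathbb R^K$-valued step functions on this grid. If $l=0$, take $W_n=\{0\}$. Lemma 6 then applies to each group, with $\eta_n=C\bar a^2n^{-1/K}$.

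Draw the bins $J_i$ as in the lemma, independently across groups. Then draw each $u_i$ independently and uniformly within its bin. For each $s$, at most one bin leaves $x_i$ undetermined, so this last draw adds at most $N\bar a^2/(4m)$ to $\mathrm{tr}(A^TC^nA)$. Summing over the groups completes the proof. ∎

### Proof of Theorem 3: the lower bound on noise

We use a finite difference to isolate the jumps in each cell's response. We then find many disjoint regions of stimulus space in which the tuning curves have independent random parts. Cancellation in all these regions at once is so unlikely that we can take a union bound over all thresholds and weights.

**Lemma 7.** *Let $f_1,\dots,f_n$ be smooth compactly supported functions on $\mathbb R^K$, and suppose $\kappa^{-2}\ge C\sum_j\|f_j\|_{H^\nu}^2$, where $H^\nu$ is the Sobolev space. A sample from $\mathcal Q$ can be realized as $g+\kappa\sum_j\zeta_jf_j$, with independent standard normals $\zeta_j$ that are independent of $g$.*

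*Proof.* By the bound on the spectral density, $f_j$ lies in the Cameron–Martin space of $\xi$. That is, there is a Gaussian linear functional $X_j$ of $\xi$ with $\mathbf E[X_j\xi(s)]=f_j(s)$ and $\mathbf EX_j^2\le C\|f_j\|_{H^\nu}^2$. The covariance of $\kappa X$ has trace at most 1. We can therefore add an independent Gaussian vector to $\kappa X$ and obtain a standard normal vector $\zeta$.

The field $\xi-\kappa\sum_j\zeta_jf_j$ is jointly Gaussian with $\zeta$ and uncorrelated with it, hence independent of it. Adding $\mu^0$ gives $g$. ∎

**Tubes and differences.** Fix $m$ and a coordinate direction. For notation we take the first direction and write $s=(y,z)\in[0,1]\times[0,1]^{K-1}$. Set

$$\Lambda=\log N,\qquad J=\lceil\Lambda^5\rceil,\qquad M=J^{K-1},\qquad\delta=m^{-1/K}\Lambda^{-D},$$

where $D\ge2$ is a large constant chosen below. Since $K\ge2$, we have $M\ge\Lambda^5$.

Divide $[0,1]^{K-1}$ into $M$ cubes of side $1/J$. Let $Q_p$ be concentric with the $p$-th cube and have half its side. The *tubes* $T_p=[0,1]\times Q_p$ are disjoint and have cross-section $v=2^{1-K}/M$.

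Take a smooth cutoff $\chi_p(z)$ that equals 1 on $Q_p$ and is supported in the $p$-th cube. Apply Lemma 7 to all the functions $\chi_p$ and $\chi_ps_k$, cut off smoothly outside $0\le y\le1$. Their number and their Sobolev norms are polynomial in $J$. So under $\mathcal Q$ we may write

$$\mu(s)=g(s)+\alpha_p+\beta_p\cdot s\qquad(s\in T_p). \tag{3}$$

Here the $(\alpha_p,\beta_p)$ are independent $\mathcal N(0,\kappa^2I_{K+1})$ vectors, independent of $g$. We have $\kappa\ge\Lambda^{-C}$, with $C$ not depending on $D$.

Let $\Delta f(y,z)=f(y+\delta,z)-f(y,z)$. On the part of $\Omega$ where $y\le1-r\delta$, define

$$Y(\mu,u)=\delta^{-1/2}\Delta^r\mathbf 1\{\mu>u\}.$$

Let $Y_p$ be its restriction to $T_p$. Condition (T4) gives $\|\Delta\mathbf 1\{\mu>u\}\|^2\le R\delta$, and so

$$\|Y(\mu,u)\|\le2^{r-1}\sqrt R. \tag{4}$$

Put $\rho=\epsilon/(4K^2R)$. A *block* is a cubic array of $\lceil\rho J/2\rceil^{K-1}$ adjacent tubes. There are at most $M$ blocks, and each has at least $c_1M$ tubes. Call $(\mu,u)$ *active* in the chosen direction if $\|Y_p\|^2\ge v$ for all tubes $p$ of some block.

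**Lemma 8.** *If $\mu$ satisfies (T2) and (T3), there is a coordinate direction in which $(\mu,u)$ is active for all $u$ in an interval of length at least $\epsilon/(3K)$.*

*Proof.* Pass from a minimizer of $\mu$ to a maximizer, changing one coordinate at a time. In some step $\mu$ changes by at least $\epsilon/K$. Write the endpoints of this step as $(y^0,z^0)$ and $(y^1,z^0)$, with $y^0<y^1$. Let $u$ lie in the middle third between the two values of $\mu$. By (T2), $\mathbf 1\{\mu>u\}$ is constant within sup-distance $\rho$ of each endpoint, and the two constants differ.

Take $z$ within sup-distance $\rho$ of $z^0$, and take $y\in[y^0,y^0+\delta)$. Consider the values $\mathbf 1\{\mu(y+j\delta,z)>u\}$ for $j\ge0$ with $y+j\delta\le y^1$. Since $r\delta\le\rho$, the first $r$ values are equal, and the last one differs from them. If the first change occurs at $j$, then

$$\Delta^r\mathbf 1\{\mu>u\}\big(y+(j-r)\delta,\,z\big)=\pm1.$$

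Integrating over $y$ shows that $\int Y^2\,dy\ge1$ for every such $z$. The cube of these $z$ contains a whole block. ∎

The next lemma shows that $Y_p$ has no strongly preferred direction in $L^2$.

**Lemma 9.** *Fix $u$, a tube $p$ and the function $g$ in Eq. (3). Let $E$ be the event that the bounds of (T2) hold on $T_p$. For every $\phi\in L^2$,*

$$\mathbf E\big[\langle\phi,Y_p\rangle^2;E\big]\le C\kappa^{-K-1}\delta^K\|\phi\|^2 .$$

*Proof.* We may assume $E$ is nonempty. Let $h$ be the function (3) at one point of $E$. At every point of $E$ we have $\mu-u=h+\alpha+\beta\cdot s$, where $(\alpha,\beta)$ is a fixed translate of $(\alpha_p,\beta_p)$ and $|\beta|_\infty\le2R$. The density of $(\alpha,\beta)$ is at most $\kappa^{-K-1}$. It therefore suffices to prove

$$\int_{|\beta|_\infty\le2R}\int_{\mathbb R}F^2\,d\alpha\,d\beta\le C\delta^{K+1}\|\phi\|^2,\qquad F=\big\langle\phi,\Delta^r\mathbf 1\{h+\alpha+\beta\cdot s>0\}\big\rangle .$$

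Because $\Delta$ kills constants, $F$ has compact support in $\alpha$. The Fourier transform of the distribution $\partial_\alpha F$ is

$$I(\tau,\beta)=\int\phi\,\Delta^re^{\mathrm i\tau(h+\beta\cdot s)}\,ds .$$

By Plancherel's theorem, $\int F^2d\alpha=(2\pi)^{-1}\int|I|^2\tau^{-2}d\tau$.

For $|\tau|\le1$, the derivative bounds give $|I|\le C\delta^r|\tau|\,\|\phi\|$. This range contributes at most $C\delta^{2r}\|\phi\|^2$.

For $|\tau|\ge1$, put $\lambda=e^{\mathrm i\tau\beta_1\delta}$, where $\beta_1$ is the $y$-component of $\beta$. Then

$$\Delta^re^{\mathrm i\tau(h+\beta\cdot s)}=e^{\mathrm i\tau\beta\cdot s}\sum_{j=0}^r\binom rj\lambda^j(\lambda-1)^{r-j}\,\Delta^je^{\mathrm i\tau h}.$$

We have $|\lambda-1|\le C\min(1,\delta|\tau|)$ and $|\Delta^je^{\mathrm i\tau h}|\le C\min(1,\delta|\tau|)^j$. The first factor does not depend on $s$, and the second does not depend on $\beta$. Applying Plancherel's theorem in $\beta$ to each term gives

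$$\int_{|\beta|_\infty\le2R}|I|^2\,d\beta\le C|\tau|^{-K}\min(1,\delta|\tau|)^{2r}\|\phi\|^2 .$$

Since $2r\ge K+2$, both $\delta^{2r}$ and $\int_1^\infty\tau^{-K-2}\min(1,\delta\tau)^{2r}d\tau$ are at most $C\delta^{K+1}$. ∎

Independent vectors with this property are exponentially unlikely to cancel.

**Lemma 10.** *There is an absolute constant $c_0>0$ with the following property. Let $(Z_i,E_i)$, $i\le n$, be independent pairs, each consisting of a random vector in a separable real Hilbert space and an event. Suppose $\|Z_i\|\ge1$ on $E_i$, and $\mathbf E[\langle\phi,Z_i\rangle^2;E_i]\le c_0\|\phi\|^2/n$ for all $\phi$. Then for every fixed $w$,*

$$\mathbf E\Big[e^{-\|w+\sum_iZ_i\|^2};\ \bigcap_iE_i\Big]\le2^{-n}.$$

*Proof.* Since $e^{-1}<2/5$, there is an orthogonal projection $\Pi$ of finite rank with $\mathbf E[e^{-\|\Pi Z_i\|^2};E_i]\le2/5$ for all $i$. Let $G$ be an independent centered Gaussian vector with covariance $2\Pi$. For every vector $x$,

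$$e^{-\|x\|^2}\le e^{-\|\Pi x\|^2}=\mathbf E_Ge^{\mathrm i\langle G,x\rangle}.$$

The expectation in the lemma is thus at most $\mathbf E_G\prod_i|\varphi_i(G)|$, where $\varphi_i(G)=\mathbf E[e^{\mathrm i\langle G,Z_i\rangle};E_i]$ with $G$ held fixed.

Each $\varphi_i$ has mean in $[0,2/5]$ and is $\sqrt{c_0/n}$-Lipschitz. By Gaussian concentration [25], an $L$-Lipschitz function of $G$ lies within $CL\sqrt n$ of its mean in $L^n$ norm, with $C$ absolute. So $\|\varphi_i\|_{L^n}\le2/5+C\sqrt{c_0}\le1/2$ for small $c_0$. Hölder's inequality finishes the proof. ∎

Put $c_2=\epsilon/(8K^2)$, and call the multiples of $N^{-3}$ in $[0,1]$ *grid thresholds*.

**Proposition 11.** *With high probability, the following holds for all $m\le N$, all coordinate directions, all grid thresholds $u_1,\dots,u_N$, and all $a$ with $\|a\|_1=1$ and at most $m$ nonzero entries. If the active cells have total weight $\sum|a_i|\ge c_2$, then*

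$$\Big\|\sum_ia_iY(\mu_i,u_i)\Big\|\ge\frac c{\Lambda\sqrt m}.$$

*Proof.* **Step 1: a finite family of sums.** Fix $m$ and the direction. A *configuration* of size $n$, where $1\le n\le m$, consists of:

- a set $B$ of $n$ cells;
- for each $i\in B$, a grid threshold $u_i$, a block, and a multiple $b_i$ of $1/N$ with $1\le|b_i|\le2$;
- a power of two $t\in[N^{-2},1]$;
- a list of $n'=n\lceil\Lambda^3\rceil$ terms, each either $0$ or of the form $\pm Y(\mu_j,u)$, with $j\notin B$ and $u$ a grid threshold.

There are at most $\exp(Cn\Lambda^4)$ configurations of size $n$. Let $w$ be $t^{-1}$ times the average of the listed terms, and put

$$S=w+\sum_{i\in B}b_iY(\mu_i,u_i).$$

Call the configuration *bad* if every $i\in B$ is active on its assigned block and $\|S\|\le c_3\sqrt n$. The small constant $c_3$ is chosen next.

**Step 2: no configuration is bad.** Fix a configuration and condition on the tuning curves outside $B$. This fixes $w$. At the cost of a factor $p_0^{-n}$, we may draw the curves in $B$ from $\mathcal Q$ and require that they satisfy (T2). Represent them as in Eq. (3), and condition on their functions $g$. Different tubes are now independent, as are different cells.

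For $p$ in the block of $i$, let $E_{ip}$ be the event that $\mu_i$ satisfies (T2) on $T_p$ and $\|Y_p(\mu_i,u_i)\|^2\ge v$. Put $Z_{ip}=b_iY_p(\mu_i,u_i)/\sqrt v$. Then $\|Z_{ip}\|\ge1$ on $E_{ip}$. If $D$ is large enough, Lemma 9 gives

$$\mathbf E[\langle\phi,Z_{ip}\rangle^2;E_{ip}]\le Cv^{-1}\kappa^{-K-1}\delta^K\|\phi\|^2\le c_0\|\phi\|^2/m .$$

Apply Lemma 10 in each tube $p$ to the cells whose block contains $p$, conditioning on the other cells. There are at least $c_1Mn$ pairs $(i,p)$ in all. Multiplying over the disjoint tubes gives

$$\mathbf E\Big[e^{-\|S\|^2/v};\ \bigcap E_{ip}\Big]\le2^{-c_1Mn}.$$

Recall that $1/v=2^{K-1}M$. For small $c_3$, Markov's inequality bounds the probability that the configuration is bad by

$$p_0^{-n}\,e^{c_3^2n/v}\,2^{-c_1Mn}\le e^{-cMn}\le e^{-cn\Lambda^5}.$$

A union bound over configurations, $n$, $m$ and directions shows that with high probability none is bad.

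**Step 3: arbitrary weights.** Assume that no configuration is bad, and take $a$ and $u$ as in the statement. Entries with $|a_i|\le c_2/(2N)$ have total weight at most $c_2/2$. The other entries fall into $O(\Lambda)$ dyadic ranges. Hence there are a power of two $t\in[N^{-2},1]$ and a set $B$ of $n$ active cells such that

$$t<|a_i|\le2t\quad(i\in B),\qquad nt\ge c/\Lambda .$$

Assign to each $i\in B$ a block on which it is active, and let $b_i$ be $a_i/t$ rounded to a multiple of $1/N$.

The sum $\sum_{j\notin B}a_jY(\mu_j,u_j)$ is a convex combination of $0$ and the vectors $\pm Y(\mu_j,u_j)$. Following Maurey [26], sample $n'$ terms independently from this combination. By Eq. (4), some outcome has an average within $C/\sqrt{n'}$ of the sum. This defines a configuration, for which

$$\Big\|t^{-1}\sum_ia_iY(\mu_i,u_i)-S\Big\|\le\frac{Cn}N+\frac C{t\sqrt{n'}}\le C\sqrt n\,\big(N^{-1/2}+\Lambda^{-1/2}\big).$$

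The configuration is not bad, so $\|S\|>c_3\sqrt n$. Therefore

$$\Big\|\sum_ia_iY(\mu_i,u_i)\Big\|\ge\frac{c_3}2\,t\sqrt n\ge\frac c{\Lambda\sqrt m}.\qquad∎$$

**Completing the proof of Theorem 3.** Work on the event of Proposition 11. First let $a$ have at most $m$ nonzero entries, with $\|a\|_1=1$, and take any noise law. Round each $u_i$ down to a grid threshold $\tilde u_i$. For each $s$, this changes $x_i$ with probability at most $N^{-3}$.

By Lemma 8, each cell has a direction in which $(\mu_i,\tilde u_i)$ is active with probability at least $\epsilon/(4K)$. Choose a direction whose cells carry weight at least $1/K$. The total weight of the active cells is at most 1 and has mean at least $2c_2$. It is therefore at least $c_2$ with probability at least $c_2$.

Apply $\Delta^r$, which has operator norm at most $2^r$, to $\sum_ia_i(x_i-\mu_i)$. By (T2), $|\Delta^r\mu_i|\le R\delta^r$. Proposition 11 and the triangle inequality give

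$$2^r(a^TC^na)^{1/2}\ge\frac c\Lambda\sqrt{\frac\delta m}-2^rN^{-3/2}-R\delta^r .$$

The last two terms are negligible. Indeed, $\sqrt{\delta/m}\ge N^{-3/4}\Lambda^{-D/2}$, and $\delta^r\le\delta^{(K+1)/2}=\sqrt{\delta/m}\,\Lambda^{-DK/2}$. By homogeneity, every $a$ with at most $m$ nonzero entries satisfies

$$a^TC^na\ge m^{-1-1/K}\Lambda^{-C}\|a\|_1^2. \tag{5}$$

Now let $a$ be arbitrary, and let the law have assemblies of size $m$. Since $C^n$ is linear in the law, we may assume that the partition is fixed. By merging small groups, we may also assume that it has at most $3N/m$ groups. The noise variances of independent groups add. Applying Eq. (5) to each group, followed by Cauchy–Schwarz, proves the theorem. ∎

### Proof of Theorem 4: the scaling law

We first find a readout with small weights and small bias, using a small-ball argument in the style of [27].

**Lemma 12.** *With high probability, a generic population has a readout $A$ with $|A_i|\le C/N$ for all $i$ and $\|A^T\mu(s)-s\|\le CN^{-r/K}$.*

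*Proof.* It suffices to treat one coordinate $f(s)=s_k$. Apply Lemma 7 to a smooth extension of $f$. Under $\mathcal Q$, the variable $\langle\phi,\mu\rangle$ then has an independent Gaussian summand of standard deviation $\kappa|\langle\phi,f\rangle|$, where $\kappa$ is now a constant. With $\theta=\kappa p_0/4$, it follows that for every $\phi$,

$$\mathcal P\big(|\langle\phi,\mu\rangle|\ge\theta|\langle\phi,f\rangle|\big)\ge3/4 .$$

Let $\Pi$ be the orthogonal projection onto piecewise polynomials of degree less than $r$ on a cubic grid. Choose the grid so that this space has dimension $d$ comparable to $N$, with $d/N$ a small constant. Taylor's theorem and (T2) give $\|\mu-\Pi\mu\|\le\eta:=CN^{-r/K}$.

For $\|\phi\|\le1$, the event $|\langle\phi,\Pi\mu\rangle|\ge\theta|\langle\phi,f\rangle|-\eta$ thus has probability at least $3/4$. As a condition on $\Pi\mu\in\mathbb R^d$, it is a union of two half-spaces. Such sets form a class of VC dimension $O(d)$. By the Vapnik–Chervonenkis theorem [28], with high probability their empirical frequencies are all within $1/4$ of their probabilities.

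So, simultaneously for all $\|\phi\|\le1$, at least half of the cells satisfy $|\langle\phi,\mu_i\rangle|\ge\theta|\langle\phi,f\rangle|-2\eta$. Hence

$$\langle\phi,f\rangle\le\frac2{\theta N}\sum_i|\langle\phi,\mu_i\rangle|+\frac{2\eta}\theta .$$

The first term on the right is the support function of the compact convex set $\{\sum_ia_i\mu_i:|a_i|\le2/(\theta N)\}$. Therefore $f$ lies within $2\eta/\theta$ of that set. ∎

**Upper bounds.** Use this readout in Theorem 2. Its squared bias is $O(N^{-1-2/K})$, which is within the claimed bounds for every $m\le N$.

**Lower bound for $K\ge2$.** Let $a$ be the weights used to estimate $s_1$. If $\|a\|_1\le1/2$, the estimate stays in an interval of length $1/2$, and the error is at least a constant. Otherwise Theorem 3 and Eq. (2) apply.

**Lower bound for $K=1$.** As before, assume a fixed partition into at most $3N/m$ groups. Let $f=\sum_ia_i\mu_i$, and let $f_G$ and $a_G$ be the parts belonging to a group $G$. Put $\ell=1/(2\lceil R\rceil m)$.

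For each $s\le1-\ell$, with probability at least $1/2$, no cell of $G$ changes its response between $s$ and $s+\ell$. On this event, the group's noise $\sum_Ga_i(x_i-\mu_i)$ changes by exactly $f_G(s)-f_G(s+\ell)$. So $4\,a_G^TC^na_G\ge\frac12\|f_G(\cdot+\ell)-f_G\|^2$. Summing over groups and using Cauchy–Schwarz,

$$a^TC^na\ge\frac m{24N}\,\|f(\cdot+\ell)-f\|^2 .$$

If the bias $\|f+b-s\|$ exceeds $1/16$, we are done. Otherwise $\|f(\cdot+\frac12)-f\|_{L^2[0,1/2]}\ge1/5$. Writing this shift as $1/(2\ell)$ steps of length $\ell$ gives $\|f(\cdot+\ell)-f\|\ge2\ell/5$. Thus $a^TC^na\ge c/(Nm)$.

**The spectrahedron.** We use Theorem 4.2 of [29]: if each standard basis vector has squared projection less than $1/2$ on a subspace of $\mathbb R^N$, then some correlation matrix vanishes on that subspace.

Take $A$ from Lemma 12. For a unit vector $e$, the function $Ae\cdot\mu(s)$ is close to $e\cdot s$, so $\|Ae\|_1\ge c$. Hence $A^TA\succeq(c/N)I$. Let $D^n$ be the diagonal matrix of noise variances, which lie in $[\epsilon(1-\epsilon),1/4]$. The rows of $(D^n)^{1/2}A$ have length $O(1/N)$, so all the squared projections on its column space are $O(1/N)$. Some matrix in the spectrahedron therefore satisfies $C^nA=0$, and Eq. (2) reduces to the squared bias. ∎

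### Proof of Theorem 5: arbitrary decoders

The Gaussian maximizes entropy for a given second moment. Any decoder with mean squared error $\mathcal E$ therefore satisfies

$$I(s;x)\ge-\frac K2\log(2\pi e\,\mathcal E/K). \tag{6}$$

**(a)** Let $\sigma$ be the cube containing $s$ in a grid of side $1/N$. Since $u$ is independent of $s$,

$$I(s;x)\le H(x\mid u)\le H(\sigma)+\sum_iH(x_i\mid\sigma,u).$$

The response $x_i$ is determined by $(\sigma,u)$ unless $u_i$ lies in the range of $\mu_i$ on $\sigma$. This has probability at most $KR/N$. So $I(s;x)\le K\log N+KR\log2$, and Eq. (6) gives the bound on the error.

**(b)** Use instead a grid of side $1/\lceil\sqrt N\rceil$. By (T1), (T2) and independence, the response distributions at two stimuli in the same cube have Kullback–Leibler divergence $O(1)$. Hence

$$I(s;x)\le H(\sigma)+I(s;x\mid\sigma)\le\tfrac K2\log N+C.$$

The remaining claims follow from $\mathcal E_1\le C/N$ and Eq. (6).

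**(c)** For the readout of Lemma 12, the function $A^T\mu(s)-s$ is bounded in $C^2$ and tends to zero in $L^2$. By the Arzelà–Ascoli theorem it tends to zero in $C^1$. Since $|A_i|\le C/N$, it follows that

$$\sum_i|\mu_i(s)-\mu_i(s')|\ge c_4N|s-s'|\qquad\text{for all }s,s'. \tag{7}$$

*The noise law.* Take a prime $q\in(N,2N]$ and divide $[0,1)$ into $q$ equal half-open bins. For each cell, fix a bijection $\pi_i$ from $\mathbb F_q$ to the bins. On each trial, draw a uniformly random polynomial $P$ over $\mathbb F_q$ of degree less than $d=\lfloor cN/\log N\rfloor$. Then draw each $u_i$ independently and uniformly from the bin $\pi_i(P(i))$.

Any $d$ values of $P$ are independent and uniform. So are any $d$ thresholds, whatever the bijections.

*The decoder.* Call $(P',s')$ consistent with $x$ if, for every $i$, some threshold in the bin $\pi_i(P'(i))$ would produce $x_i$ at $s'$. The true pair is consistent. The decoder returns the stimulus of any consistent pair.

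We bound its error on average over independent uniformly random bijections. Some fixed choice of bijections then does at least as well. Fix the true pair $(P,s)$. Under this averaging, the thresholds are independent and uniform.

*Wrong polynomials.* If $P'\ne P$, then $P'(i)\ne P(i)$ for at least $N-d$ cells. Given $u$, the bins $\pi_i(P'(i))$ of these cells are independent, and each is uniform on the other $q-1$ bins.

By (T1), a bin inside $[0,\epsilon)$ contradicts $x_i=0$ at every stimulus. Likewise, a bin inside $[1-\epsilon,1)$ contradicts $x_i=1$. Each of these cells thus excludes $P'$ with probability at least $\epsilon/2$. If the constant in $d$ is small, the probability that some wrong polynomial survives is at most

$$q^d(1-\epsilon/2)^{N-d}\le e^{-cN}.$$

*Wrong stimuli.* Cover the shell $\{s'\in\Omega:t\le|s'-s|\le2t\}$ by $C$ balls of radius $c_4t/(2KR)$, centered in the shell. Consider a ball with center $s''$. Cell $i$ excludes $(P,s')$ for all $s'$ in this ball if $u_i$ lies strictly between $\mu_i(s)$ and $\mu_i(s'')$, at distance more than $c_4t/2+1/q$ from $\mu_i(s'')$.

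These events are independent. By Eq. (7), their probabilities sum to at least $c_4Nt/2-1$. The shell therefore contains a stimulus consistent with $P$ with probability at most $Ce^{-c_4Nt/2}$. Summing over $t=2^j/N$, the mean squared error is at most

$$N^{-2}+CN^{-2}\sum_{j\ge0}4^je^{-c2^j}+Ke^{-cN}\le C/N^2 .$$

The bound on information follows from Eq. (6). ∎
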